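# An Enumerative Algorithm with Dimension-Independent Tree Size for the Second-Order Cone Eigenvalue Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Second-Order Cone Eigenvalue Complementarity Problem (SOCEiCP) is posed for a pencil of order $n$ over a product of $r$ Lorentz cones. The enumerative method of Fernandes, Fukushima, Júdice and Sherali converges globally, but it branches on all $n$ components of the eigenvector. We introduce a deterministic enumerative algorithm whose tree has $(2/\epsilon)^{O(r)}$ nodes, whatever the value of $n$. It needs $(2/\epsilon)^{O(r)}n^3$ operations in exact real arithmetic, with symmetric eigendecompositions counted at cubic cost. It returns exactly complementary pairs with relative backward error at most $\epsilon$, and these approximate all the complementary eigenvalues in a prescribed interval. No symmetry, nondegeneracy or conditioning assumption is used. We also show that, under the Exponential Time Hypothesis, no Turing machine performs this task in time $f(r)(n/\epsilon)^{o(r)}$. The lower bound concerns locating eigenvalues, and not finding an arbitrary one.

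**Keywords:** Eigenvalue Problems, Complementarity Problems, Second-Order Cones, Global Optimization, Computational Complexity.

**AMS Subject Classification:** 90C33, 90C26, 90C60, 65F15

## 1. Introduction

Let $A,B\in\mathbb R^{n\times n}$, with $B$ positive definite (PD) but not necessarily symmetric. Let $K=K_1\times\cdots\times K_r$, where

$$K_i=\{x^i=(x_0^i,\bar x^i)\in\mathbb R^{n_i}:\ \|\bar x^i\|\le x_0^i\},\qquad n_1+\cdots+n_r=n .$$

The *Second-Order Cone Eigenvalue Complementarity Problem* (**SOCEiCP**) asks for $\lambda\in\mathbb R$ and $x\neq0$ such that

$$w=(\lambda B-A)x,\qquad x\in K,\quad w\in K,\quad x^Tw=0. \tag{1}$$

Such a $\lambda$ is a *complementary eigenvalue*. At least one exists [9, Theorem 2.4], and the set of all of them may contain an interval [15]. We exclude the trivial case $A=0$ and write $\alpha=\|A\|$, $\beta=\|B\|$. Unmarked norms are Euclidean or spectral, and $C$ denotes an absolute constant whose value may change.

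Several methods are available for this problem. The semi-smooth Newton methods of [1] are local. The Lanczos method of [18] treats a symmetric matrix and one cone. The semidefinite hierarchy of [8] computes the eigenvalues when they are finitely many. For the nonnegative orthant, the search for eigenvalues in an interval is studied in [10].

For the general SOCEiCP, Fernandes, Fukushima, Júdice and Sherali [9, Theorem 4.3] proved that their enumerative algorithm either stops at a solution or produces a tree whose infinite branches accumulate only at solutions. They give no bound on the tree. Since their method subdivides the range of each component of $x$, the estimate that follows directly from its branching rule is $(C/\epsilon)^n$ nodes for a tolerance $\epsilon$.

The best general bound that we can derive from the literature comes from real algebraic geometry. If $Q:\mathbb R^n\to\mathbb R^k$ is quadratic and $p$ is a polynomial of degree $d$, a point in each component of the zero set of $p\circ Q$ can be computed in $(dn)^{O(k)}$ operations [14, Theorem 1.2]. With $y=\lambda x$ imposed through $\|y\|^2-2\lambda x^Ty+\lambda^2\|x\|^2=0$ and $w=By-Ax$, this solves (1) exactly in $n^{O(r)}$ operations. In both estimates the amount of enumeration grows with the sizes of the cones.

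In this paper we remove that dependence. We call $(\lambda,x,w)$ an **$\epsilon$-solution** if

$$0\ne x\in K,\quad w\in K,\quad x^Tw=0,\qquad \|(\lambda B-A)x-w\|\le\epsilon(\alpha+|\lambda|\beta)\|x\|. \tag{2}$$

Thus the cone and complementarity conditions hold exactly, and $\epsilon$ is a relative backward error. Our main result, Theorem 5.1, states that $\epsilon$-solutions approximating *all* the complementary eigenvalues in a given interval can be computed with

$$(2/\epsilon)^{O(r)}\ \text{nodes}\qquad\text{and}\qquad(2/\epsilon)^{O(r)}\,n^3\ \text{operations}.$$

In the exponent, each cone counts as a bounded number of scalar variables. Operations are counted in exact real arithmetic with roots and rounding to integers, and a symmetric eigendecomposition of order $n$ is charged $O(n^3)$. Theorem 6.1 shows that, on a Turing machine and under the Exponential Time Hypothesis (ETH), an exponent of order $r$ is unavoidable for this task.

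The main tool is Theorem 4.3. It constructs an $O(\eta)$-net of the nonconvex image of the unit ball under $m$ normalized quadratic forms in $(2/\eta)^{O(m)}n^3$ operations. Several ideas in its proof come from earlier work:

- Describing a critical point by its multipliers and a few free coordinates is the approach of [3, 14].
- Selecting the point nearest to an auxiliary point goes back to [16].
- The normalization of the forms appears in [4].
- Nets in the space of values of a few forms are used in [6, 17], for problems in which the convex hull of the image suffices.

Quasi-polynomial covers for polynomial maps on subsets of $\ell_1$-balls are given in [5], and dimension-free estimates based on symmetric tensor powers in [13]. To our knowledge, none of these works yields a net with the above cost.

The paper has the following structure. Section 2 reformulates the SOCEiCP on products of spheres. Section 3 reduces the dimension of a quadratic map, and Section 4 constructs the net. Section 5 contains the enumerative algorithm and its analysis. The lower bound is proved in Section 6, and Section 7 gives some conclusions.

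## 2. A Formulation on Products of Spheres

We first justify the term backward error. Given an $\epsilon$-solution, put

$$E=\frac{((\lambda B-A)x-w)\,x^T}{(\alpha+|\lambda|\beta)\|x\|^2}.$$

Then $\|E\|\le\epsilon$, and $(\lambda,x,w)$ satisfies (1) exactly for the matrices $A+\alpha E$ and $B-\operatorname{sign}(\lambda)\beta E$.

To treat all values of $\lambda$ on one scale, define

$$s(\lambda)=\frac{\lambda\beta}{\alpha+|\lambda|\beta},\qquad M(s)=\frac{s}{\beta}B-\frac{1-|s|}{\alpha}A .$$

The map $s(\cdot)$ is an increasing bijection from $\mathbb R$ onto $(-1,1)$, and $M(s(\lambda))=(\lambda B-A)/(\alpha+|\lambda|\beta)$. Moreover, $\|M(s)\|\le1$ and $\|M(s)-M(s')\|\le2|s-s'|$.

Let $P_K$ be the projection onto $K$. Since $K$ is self-dual, Moreau's decomposition says that $x,w\in K$ and $x^Tw=0$ hold if and only if $x=P_K(z)$ and $w=P_K(-z)$ for $z=x-w$. Define

$$F(s,z)=M(s)P_K(z)-P_K(-z).$$

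As $P_K$ is nonexpansive,

$$\|F(s,z)-F(s',z')\|\le2\|z-z'\|+2|s-s'|\,\|z\|. \tag{3}$$

**Proposition 2.1** *Let $0<\epsilon\le1$.*

*(i) If $\lambda$ is a complementary eigenvalue, then $F(s(\lambda),z)=0$ for some unit vector $z$.*

*(ii) If $\|z\|\ge1/2$ and $\|F(s(\lambda),z)\|\le\epsilon/8$, then*

$$\big(\lambda,\ P_K(z),\ (\alpha+|\lambda|\beta)P_K(-z)\big) \tag{4}$$

*is an $\epsilon$-solution.*

*Proof* (i) Normalize $x-w/(\alpha+|\lambda|\beta)$, which is nonzero because $x\ne0$ and $x^Tw=0$.

(ii) We have $\|P_K(-z)\|\le\|P_K(z)\|+1/8$. Hence $1/2\le\|z\|\le2\|P_K(z)\|+1/8$, so that $\|P_K(z)\|\ge1/8$. Therefore $\|F(s(\lambda),z)\|\le\epsilon\|P_K(z)\|$, which gives (2). ■

Call $(a,\rho)\in\mathbb R^r\times\mathbb R^r_+$ *admissible* if $\|(a,\rho)\|\le1$ and $\rho_i=0$ whenever $n_i=1$. For such a pair, consider the nonempty product of spheres

$$S(a,\rho)=\{z\in\mathbb R^n:\ z_0^i=a_i,\ \|\bar z^i\|=\rho_i,\ i=1,\dots,r\}.$$

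We write $\bar z=(\bar z^1,\dots,\bar z^r)$. The next result shows that $F(s,\cdot)$ is affine on this set.

**Proposition 2.2** *For $s\in(-1,1)$ and admissible $(a,\rho)$, there is an explicit matrix $G$ with $\|G\|\le2$ such that $F(s,z)=G(1,\bar z)$ for all $z\in S(a,\rho)$.*

*Proof* For $z\in S(a,\rho)$, the $i$th block of $P_K(z)$ is $(h_i,\theta_i\bar z^i)$ (see [12]), where

$$h_i=\frac{(a_i+\rho_i)_++(a_i-\rho_i)_+}{2},\qquad \theta_i=\frac{(a_i+\rho_i)_+-(a_i-\rho_i)_+}{2\rho_i}\in[0,1],$$

and $\theta_i=0$ if $\rho_i=0$. For $v=(t,\bar v^1,\dots,\bar v^r)$, let $T_+v$ have blocks $(th_i,\theta_i\bar v^i)$, and let $T_-v$ have blocks $(t(h_i-a_i),(\theta_i-1)\bar v^i)$. Then $P_K(\pm z)=T_\pm(1,\bar z)$ on $S(a,\rho)$. Since $\|P_K(\pm z)\|\le1$, we have $\|h\|\le1$ and $\|h-a\|\le1$. Thus $\|T_\pm\|\le1$, and $G=M(s)T_+-T_-$ has the required properties. ■

For fixed $(s,a,\rho)$, the problem therefore involves only the $r+2$ quadratic forms

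$$q_i(v)=\tfrac12\|\bar v^i\|^2\quad(i=1,\dots,r),\qquad q_{r+1}(v)=\tfrac12t^2,\qquad q_{r+2}(v)=\tfrac18\|Gv\|^2 . \tag{5}$$

Their sum is at most $\|v\|^2$. The next two sections deal with general families of this kind.

## 3. Reducing the Dimension of a Quadratic Map

In this section and the next, $Q_1,\dots,Q_m$ are symmetric matrices of an arbitrary order $n$, and $q(v)=(v^TQ_iv)_{i=1}^m$. We assume that

$$\|q(v)\|_1\le\|v\|^2\quad\text{for all }v\in\mathbb R^n. \tag{6}$$

Put $Q(y)=\sum_iy_iQ_i$ and, for symmetric $X$, $q[X]=(\operatorname{tr}Q_iX)_{i=1}^m$. Condition (6) means that $\|Q(y)\|\le\|y\|_\infty$ for all $y$. It implies

$$\|q(u)-q(v)\|_1\le\|u-v\|\,\|u+v\|,\qquad \|q[X]\|_1\le\operatorname{tr}X\ \ (X\succeq0),\qquad \sum_iQ_i^2\preceq I. \tag{7}$$

The last relation follows by averaging $Q(y)^2\preceq I$ over $y\in\{-1,1\}^m$.

Fix $\eta$ such that $1/\eta$ is an integer and $\eta\le1/6$. We use three kinds of grids.

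- For integer $1/\tau$, let $Y(\tau)=\{-1+\tau,-1+3\tau,\dots,1-\tau\}^m$. It has $\tau^{-m}$ points, and each point of $[-1,1]^m$ is within $\ell_\infty$-distance $\tau$ of it.
- Let $\mathcal C$ be the set of $c\in(\eta/m)\mathbb Z^m$ with $\|c\|_1\le2$. Then $|\mathcal C|\le2^m\binom{2m/\eta+m}{m}\le(C/\eta)^m$.
- For $0<\gamma\le\varrho$, let $Z_j(\varrho,\gamma)$ be the set of points of $(\gamma/\sqrt j)\mathbb Z^j$ with norm at most $\varrho$, where $Z_0=\{0\}$. Rounding towards zero moves any vector of norm at most $\varrho$ into this set, by a distance at most $\gamma$. A comparison of volumes gives $|Z_j(\varrho,\gamma)|\le(C\varrho/\gamma)^j$.

We also need a standard multiplier rule.

**Lemma 3.1** *Let $\varphi$ (with values in $\mathbb R^m$) and $\psi$ (real-valued) be continuously differentiable. If $\xi$ minimizes $\|\varphi\|_1+\psi$ on a convex set $\Omega$, then $\xi$ is a stationary point of $y^T\varphi+\psi$ on $\Omega$ for some $y\in[-1,1]^m$.*

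*Proof* Replacing $\varphi$ and $\psi$ by their linearizations at $\xi$ gives a finite convex function with the same directional derivatives at $\xi$. Hence $\xi$ minimizes this function on $\Omega$. Its optimality condition supplies $y\in\partial\|\cdot\|_1(\varphi(\xi))\subseteq[-1,1]^m$. ■

### 3.1. *Construction of the subspaces*

Let

$$d=16m/\eta^2,\qquad \delta=2/d,\qquad \mathcal S=\{X:\ 0\preceq X\preceq\delta I,\ \operatorname{tr}X\le2\}.$$

For $y\in Y(\eta^2/2)$, let $E(y)$ be spanned by orthonormal eigenvectors for the $d$ smallest eigenvalues of $Q(y)$. If $n\le d$, put $E(y)=\mathbb R^n$.

**Lemma 3.2** *For each $c\in\mathcal C$, one can compute, in $(m/\eta)^{O(1)}n^3$ operations, a matrix $X(c)\in\mathcal S$ of rank at most $d+m+1$ such that*

$$\|q[X(c)]-c\|^2\le\min_{X\in\mathcal S}\|q[X]-c\|^2+3\eta^2/m .$$

*Proof* Apply the Frank–Wolfe method [11] to $\|q[X]-c\|^2$ on $\mathcal S$, with $X_0=0$ and steps $\gamma_t=2/(t+2)$. A linear function $\operatorname{tr}HX$ is minimized on $\mathcal S$ by $\delta$ times the projector onto the eigenvectors of $H$ whose eigenvalues are negative and among the $d$ smallest. So each step needs one eigendecomposition.

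By (7), $q[\mathcal S]$ has diameter at most $4$. The optimality gaps $\Delta_t$ therefore satisfy $\Delta_{t+1}\le(1-\gamma_t)\Delta_t+16\gamma_t^2$, and induction gives $\Delta_t\le64/(t+2)$ for $t\ge1$. Stop at $t=22m/\eta^2$.

Write $X_t=\sum_l\sigma_le_le_l^T$ with orthonormal $e_l$. Suppose that $m+2$ of the $\sigma_l$ lie in $(0,\delta)$. Move them along a nonzero direction that preserves the $m+1$ quantities $q[X_t]$ and $\operatorname{tr}X_t$, until one of them reaches $0$ or $\delta$. After at most $n$ such moves, at most $m+1$ of the $\sigma_l$ lie in $(0,\delta)$, and at most $d$ equal $\delta$. The resulting matrix is $X(c)$. ■

Define

$$V(y,c)=E(y)+\operatorname{range}X(c),\qquad\text{so that}\qquad\dim V(y,c)\le2d+m+1\le50m/\eta^2. \tag{8}$$

### 3.2. *The covering property*

**Proposition 3.3** *For every $u^*$ with $\|u^*\|\le1$, there are $y\in Y(\eta^2/2)$, $c\in\mathcal C$ and $v\in V(y,c)$ such that $\|v\|\le3$ and $\|q(v)-q(u^*)\|_1\le8\eta$.*

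*Proof* Let $(u,X)$ be a global minimizer of the coercive problem

$$\begin{aligned}\textbf{NLP}_1:\quad\text{Minimize}\quad&\|q(u)+q[X]-q(u^*)\|_1+\eta\,(2\|u\|^2+\operatorname{tr}X)\\ \text{subject to}\quad&0\preceq X\preceq\delta I .\end{aligned}$$

The point $(u^*,0)$ has value at most $2\eta$. Hence

$$\|u\|\le1,\qquad X\in\mathcal S,\qquad\|q(u)+q[X]-q(u^*)\|_1\le2\eta. \tag{9}$$

(i) We first locate $u$. By Lemma 3.1, there is $\bar y\in[-1,1]^m$ such that $(Q(\bar y)+2\eta I)u=0$ and $X$ minimizes $\operatorname{tr}\big((Q(\bar y)+\eta I)X\big)$ subject to $0\preceq X\preceq\delta I$. The second property forces $e^TXe=\delta$ for each unit eigenvector $e$ of $Q(\bar y)$ with eigenvalue below $-\eta$. Since $\operatorname{tr}X\le\delta d$, there are at most $d$ such eigenvalues, counted with multiplicity.

Choose $y\in Y(\eta^2/2)$ with $\|y-\bar y\|_\infty\le\eta^2/2$. By Weyl's inequality, the eigenvalues of $Q(y)+2\eta I$ on $E(y)^\perp$ are at least $\eta-\eta^2/2\ge\eta/2$. Also, $\|(Q(y)+2\eta I)u\|\le\eta^2/2$. Hence the projection $u'$ of $u$ onto $E(y)$ satisfies $\|u-u'\|\le\eta$. By (7), $\|q(u)-q(u')\|_1\le2\eta$.

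(ii) Next we replace $X$. Round $q[X]$ towards zero to obtain $c\in\mathcal C$. Then $\|q[X]-c\|_1\le\eta$ and $\|q[X]-c\|^2\le\eta^2/m$. Lemma 3.2 gives $\|q[X(c)]-c\|^2\le4\eta^2/m$, so $\|q[X(c)]-c\|_1\le2\eta$. Together with (9) and (i), this yields

$$\|q(u')+q[X(c)]-q(u^*)\|_1\le7\eta. \tag{10}$$

(iii) Finally, write $X(c)=\sum_l\sigma_le_le_l^T$ with orthonormal $e_l$. For independent uniform signs $\xi_l$, put

$$v=u'+\sum_l\xi_l\sqrt{\sigma_l}\,e_l .$$

Then $v\in V(y,c)$, $\|v\|\le1+\sqrt2$, and $\mathbb E\,q(v)=q(u')+q[X(c)]$. Furthermore,

$$\begin{aligned}\operatorname{Var}q_i(v)&=4\sum_l\sigma_l(e_l^TQ_iu')^2+2\sum_{l\ne l'}\sigma_l\sigma_{l'}(e_l^TQ_ie_{l'})^2\\&\le4\delta\|Q_iu'\|^2+2\delta\sum_l\sigma_l\|Q_ie_l\|^2 .\end{aligned}$$

By (7), these variances add up to at most $8\delta$. Thus $\mathbb E\|q(v)-\mathbb E\,q(v)\|_1\le\sqrt{8\delta m}=\eta$. Some choice of signs has deviation at most $\eta$, and (10) completes the proof. ■

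The signs serve only to prove that $v$ exists. The subspaces themselves are computed deterministically and do not depend on $u^*$.

## 4. Computation of a Net for a Quadratic Map

A full grid on a subspace (8) would have size exponential in $m/\eta^2$. We avoid it by enumerating multipliers a second time. A linear perturbation will ensure that these multipliers determine all but $O(m)$ coordinates of the point sought.

### 4.1. *Choice of the perturbation*

The following lemma is proved by a greedy argument in the spirit of the method of conditional expectations [2].

**Lemma 4.1** *Let $\Pi_1,\dots,\Pi_N$ be orthogonal projectors on $\mathbb R^k$, each of rank at least $11m$. In $N^{1+1/m}k^{O(1)}$ operations, one can compute a unit vector $g$ such that*

$$\|\Pi_\nu g\|^2>\frac{m}{2kN^{1/m}},\qquad\nu=1,\dots,N .$$

*Proof* By passing to subspaces of the ranges, we may assume that each rank equals $11m$. Put

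$$\pi_\nu(g)=1+\|\Pi_\nu g\|^2,\qquad W(g)=\Big(\frac1N\sum_\nu\pi_\nu(g)^{-m}\Big)^{-1/m},\qquad h=\frac1{12m}.$$

Fix $g$, and let $g'$ be uniformly distributed on the $2k$ points obtained by adding $\pm h$ to one coordinate $l$ of $g$.

Fix $\nu$, drop this index, and write $\pi=\pi(g)$. Then $\pi(g')=\pi(1+\zeta)$, where $\pi\zeta=\pm2h(\Pi g)_l+h^2\Pi_{ll}$. Since $2\|\Pi g\|\le\pi$ and $11mh^2\le1$, we obtain

$$|\zeta|\le2h\le\frac1{2(m+2)},\qquad\mathbb E\,\zeta=\frac{11mh^2}{k\pi},\qquad\mathbb E\,\zeta^2\le\frac{4h^2\|\Pi g\|^2+11mh^4}{k\pi^2}\le\frac{5h^2}{k\pi}.$$

Bernoulli's inequality gives $(1-|\zeta|)^{-m-2}\le2$. By Taylor's formula, $(1+\zeta)^{-m}\le1-m\zeta+m(m+1)\zeta^2$. As $11m-5(m+1)\ge m$, it follows that

$$\mathbb E\,\pi(g')^{-m}\le\pi^{-m}-\frac{m^2h^2}{k}\,\pi^{-m-1}.$$

Averaging over $\nu$ and using the power mean inequality, we get

$$\mathbb E\,W(g')^{-m}\le W(g)^{-m}-\frac{m^2h^2}{k}\,W(g)^{-m-1}.$$

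The tangent inequality for the convex function $t\mapsto t^{-1/m}$ now gives $\mathbb E\,W(g')\ge W(g)+mh^2/k$. On the other hand, $\mathbb E\|g'\|^2=\|g\|^2+h^2$. Hence one of the $2k$ moves increases

$$W(g)-\frac m{2k}\|g\|^2$$

by at least $mh^2/(2k)$.

Start from $g=0$, where this function equals $1$, and make the best move $\lceil2kN^{1/m}/(mh^2)\rceil$ times. At the end, $W(g)>N^{1/m}+\frac m{2k}\|g\|^2$. Since $\pi_\nu(g)\ge N^{-1/m}W(g)$, we obtain

$$\|\Pi_\nu g\|^2>\frac{m}{2kN^{1/m}}\|g\|^2\quad\text{for all }\nu .$$

In particular $g\ne0$, and it remains to normalize $g$. ■

### 4.2. *Enumeration in a subspace*

Let $V$ be one of the subspaces (8), with dimension $k$, and let $Q^V(y)$ be the compression of $Q(y)$ to $V$. Put

$$\omega=\eta^5/10^4,\qquad\tau=\eta\omega,\qquad H(y)=Q^V(y)+\eta I .$$

Let $\Pi(y)$ be the spectral projector of $H(y)$ for the interval $[-\omega,\omega]$. Let $H(y)^\#$ be the operator that inverts $H(y)$ on the kernel of $\Pi(y)$ and vanishes on its range. Thus $\|H(y)^\#\|\le1/\omega$.

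Call $y\in Y(\tau)$ *regular* if $\operatorname{rank}\Pi(y)<11m$. Apply Lemma 4.1 to the projectors of the remaining grid points; if there are none, take any unit vector $g\in V$. As $N\le\tau^{-m}$ and $k\le50m/\eta^2$, we get

$$\|\Pi(y)g\|^2>\frac{\eta^2\tau}{100}=\Big(\frac{10\omega}{\eta}\Big)^2\quad\text{for each }y\in Y(\tau)\text{ that is not regular}. \tag{11}$$

The *candidates* of $V$ are the vectors

$$v=b+\eta H(y)^\#g, \tag{12}$$

where $y\in Y(\tau)$ is regular, $j=\operatorname{rank}\Pi(y)$, and $b$ runs over $Z_j(5,\eta)$ in an orthonormal basis of the range of $\Pi(y)$.

**Proposition 4.2** *For every $v^*\in V$ with $\|v^*\|\le3$, some candidate $v$ satisfies $\|q(v)-q(v^*)\|_1\le82\eta$.*

*Proof* Let $u$ be a global minimizer of

$$\textbf{NLP}_2:\quad\text{Minimize}\quad\|q(u)-q(v^*)\|_1+\eta\|u-g\|^2,\qquad u\in V .$$

The value at $v^*$ is at most $16\eta$. Hence $\|q(u)-q(v^*)\|_1\le16\eta$ and $\|u\|\le5$.

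By Lemma 3.1, $H(\bar y)u=\eta g$ for some $\bar y\in[-1,1]^m$. A nearest point $y\in Y(\tau)$ therefore satisfies

$$\|H(y)u-\eta g\|\le5\tau. \tag{13}$$

Applying $\Pi(y)$ in (13) gives $\eta\|\Pi(y)g\|\le5\omega+5\tau\le10\omega$. By (11), $y$ is regular. Applying $H(y)^\#$ in (13) gives

$$\|(I-\Pi(y))u-\eta H(y)^\#g\|\le5\tau/\omega=5\eta .$$

Choose $b$ within distance $\eta$ of $\Pi(y)u$. The candidate (12) then satisfies $\|v-u\|\le6\eta\le1$. By (7), $\|q(v)-q(u)\|_1\le66\eta$, and the result follows. ■

Let $\mathcal N(q,\eta)$ be the list of the candidates of all the subspaces $V(y,c)$.

**Theorem 4.3** *Suppose that (6) holds and that $1/\eta\ge6$ is an integer. Then $\mathcal N(q,\eta)$ has at most $(C/\eta)^{20m}$ members and is computed in $(2/\eta)^{O(m)}n^3$ operations. For each $u^*$ with $\|u^*\|\le1$, it contains a vector $v$ such that*

$$\|q(v)-q(u^*)\|_1\le90\eta .$$

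*Proof* The last assertion follows from Propositions 3.3 and 4.2. There are at most $(2/\eta^2)^m(C/\eta)^m$ subspaces. Each has $(10^4/\eta^6)^m$ multiplier vectors in $Y(\tau)$, and each regular one gives at most $(C/\eta)^{11m}$ candidates. This proves the bound on the size.

Constructing a subspace and compressing the $Q_i$ costs $(m/\eta)^{O(1)}n^3$ operations. The work inside it, including Lemma 4.1, costs $(2/\eta)^{O(m)}$. Expressing a candidate in $\mathbb R^n$ costs $O(nk)$. ■

## 5. An Enumerative Algorithm for the SOCEiCP

Let $\Lambda\subseteq\mathbb R$ be a nonempty closed interval, possibly unbounded, and let $0<\epsilon\le1$. The algorithm branches on $s$, then on $(a,\rho)$, and then on the parameters of the net.

**Step 0 (Initialization)** - Set $\gamma=\epsilon/64$ and $1/\eta=\lceil1.5\cdot10^6/\epsilon^2\rceil$. Split $s(\Lambda)$ into at most $\lceil2/\gamma\rceil$ intervals of length at most $\gamma$. Let $\Gamma$ be the set of their midpoints, and let $\mathcal L=\emptyset$.

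**Step 1 (Branching on the cones)** - Generate a node for each $s\in\Gamma$ and each admissible $(a,\rho)\in Z_{2r}(1,\gamma)$ with $\|(a,\rho)\|\ge1/2$. At this node, form the matrix $G$ of Proposition 2.2 and the map $q$ given by (5).

**Step 2 (Branching on the multipliers)** - At each node of Step 1, compute $\mathcal N(q,\eta)$ with $m=r+2$. The choices of the subspace, of the multiplier vector in $Y(\tau)$, and of $b$ form three further levels of the tree.

**Step 3 (Recovery and test)** - For each $v=(t,\bar v^1,\dots,\bar v^r)\in\mathcal N(q,\eta)$, replace $v$ by $-v$ if $t<0$. Define $z\in S(a,\rho)$ by $\bar z^i=\rho_i\bar v^i/\|\bar v^i\|$, using any direction if $\bar v^i=0$. If $\|F(s,z)\|\le\epsilon/8$, form the triple (4) with $s(\lambda)=s$ and scale its two vectors so that $\sum_ix_0^i=1$. Add it to $\mathcal L$, unless $\mathcal L$ already has a member with this $\lambda$.

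**Theorem 5.1** *For all $A\ne0$, all PD matrices $B$ and all cone sizes $n_1,\dots,n_r$, the algorithm terminates after generating at most*

$$(C/\epsilon)^{42r+81}$$

*nodes and performing $(2/\epsilon)^{O(r)}n^3$ operations. All constants in these bounds are absolute. The list $\mathcal L$ has $O(1/\epsilon)$ members and the following properties.*

*(i) Each member is an $\epsilon$-solution with $\lambda\in\Lambda$.*

*(ii) For each complementary eigenvalue $\lambda^*\in\Lambda$, some member satisfies $|s(\lambda)-s(\lambda^*)|\le\epsilon$.*

*In particular, an empty list certifies that $\Lambda$ contains no complementary eigenvalue, and the list is nonempty when $\Lambda=\mathbb R$.*

*Proof* Step 1 generates at most $(C/\epsilon)^{2r+1}$ nodes. By Theorem 4.3 and its proof, each has at most $(C/\epsilon^2)^{20(r+2)}$ descendants. Forming $q$ costs $O(rn^3)$ operations and each test costs $O(n^2)$. This gives the complexity bounds. Property (i) follows from Proposition 2.1(ii).

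To prove (ii), put $s^*=s(\lambda^*)$ and take a unit vector $z^*$ with $F(s^*,z^*)=0$. Let $(a^*,\rho^*)$ be the pair with $z^*\in S(a^*,\rho^*)$. Round it towards zero to $(a,\rho)\in Z_{2r}(1,\gamma)$. This pair is admissible and has norm at least $1-\gamma$. Choose $s\in\Gamma$ with $|s-s^*|\le\gamma$. Then $(s,a,\rho)$ is a node of Step 1.

Rescaling the vectors $\bar z^{*i}$ gives $z'\in S(a,\rho)$ with $\|z'-z^*\|\le\gamma$. By (3) and Proposition 2.2,

$$\|G(1,\bar z')\|=\|F(s,z')\|\le4\gamma. \tag{14}$$

The vector $u^*=(1,\bar z')/\sqrt2$ lies in the unit ball. Let $v$ be the member of the net that Theorem 4.3 provides for $u^*$, with its sign chosen as in Step 3. Write $v'=\sqrt2\,v=(t',\bar v'^1,\dots,\bar v'^r)$. Then $\|q(v')-q(1,\bar z')\|_1\le180\eta$. By (5),

$$|t'^2-1|+\sum_i\big|\|\bar v'^i\|^2-\rho_i^2\big|\le360\eta,\qquad\|Gv'\|^2\le\|G(1,\bar z')\|^2+1440\eta. \tag{15}$$

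Let $z$ be the point that Step 3 constructs from $v$. For nonnegative numbers $\mu,\mu'$ we have $(\mu-\mu')^2\le|\mu^2-\mu'^2|$. Hence the first inequality in (15) gives $\|(1,\bar z)-v'\|^2\le360\eta$. Using (14), (15) and $\|G\|\le2$, we obtain

$$\|F(s,z)\|=\|G(1,\bar z)\|\le4\gamma+\sqrt{1440\eta}+2\sqrt{360\eta}\le4\gamma+76\sqrt\eta\le\epsilon/8 .$$

So the test succeeds for this $s$, which proves (ii). The final assertion follows from (ii) and the existence of a complementary eigenvalue. ■

The next corollary recovers the convergence property of [9, Theorem 4.3] for the present algorithm, and adds that every eigenvalue is reached.

**Corollary 5.2** *Let $\Lambda=\mathbb R$ and let $\epsilon\to0$. The computed triples remain bounded, and each of their accumulation points solves the SOCEiCP. The computed sets of values $\lambda$ converge in Hausdorff distance to the set of all complementary eigenvalues.*

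*Proof* Let $\beta_0>0$ be the smallest eigenvalue of $(B+B^T)/2$, and suppose that $\epsilon\le\beta_0/(2\beta)$. Taking the inner product of the residual in (2) with $x$ gives

$$|\lambda|\beta_0\le\alpha+\epsilon(\alpha+|\lambda|\beta).$$

Hence $|\lambda|\le3\alpha/\beta_0$, for $\epsilon$-solutions and for exact solutions alike. The vectors $x$ lie in the compact set $\{x\in K:\sum_ix_0^i=1\}$, so $w$ is bounded by (2). Passing to the limit in (2) shows that accumulation points satisfy (1). Thus the largest distance from a computed $\lambda$ to the set of eigenvalues tends to zero.

The opposite distance tends to zero by Theorem 5.1(ii), since $s^{-1}$ is Lipschitz on compact subintervals of $(-1,1)$. ■

## 6. A Lower Bound for Locating Eigenvalues

The exact bound $n^{O(r)}$ places the exponent $r$ on the dimension, and Theorem 5.1 places it on the accuracy. We now show that it cannot be removed from both. We use the following result [7]: unless ETH fails, no algorithm decides whether a graph with $N$ vertices has a clique of size $k$ in time $f(k)N^{o(k)}$, for any computable $f$.

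**Theorem 6.1** *Unless ETH fails, there is no computable $f$ for which a Turing machine distinguishes the following cases in time $f(r)(n/\epsilon)^{o(r)}$:*

*(a) $0$ is a complementary eigenvalue;*

*(b) there is no $\epsilon$-solution with $\lambda=0$.*

*This holds even if $B=I$ and the entries of $A$ and $\epsilon$ are rational numbers with $O(\log n)$ bits.*

*Proof* Consider a simple graph on $\{1,\dots,N\}$ and an integer $2\le k\le N$. Put

$$D=\operatorname{diag}(1/N,2/N,\dots,1),\qquad D'=I-D,\qquad R=k(k-1)(N-1).$$

For $p=(p^1,\dots,p^k)\in(\mathbb R^N)^k$, let $Lp$ have one component for each $a<b$ and each ordered pair $(i,j)$ of vertices. This component is $p_i^a-p_j^b$ if $i$ and $j$ are adjacent, and $p_i^a+p_j^b$ otherwise. If each $p^a$ is a coordinate vector $e_{j_a}$, then

$$\|Lp\|^2=R+4\,\#\{a<b:\ j_a\text{ and }j_b\text{ are not adjacent}\}. \tag{16}$$

Take $r=3k+2$. Write the first $k$ blocks of $x$ as $x^a=(t_a,p^a)$, and put $t=t_1$. With $\mathbf 1$ the vector of ones, define $A$ by letting $-Ax$ have the blocks

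$$(t_a,-p^a),\qquad a=1,\dots,k, \tag{17}$$

$$(\mathbf 1^TDp^a,\,Dp^a)\quad\text{and}\quad(\mathbf 1^TD'p^a,\,D'p^a),\qquad a=1,\dots,k, \tag{18}$$

$$\big((R+1)t,\ (R-1)t,\ 2Lp\big), \tag{19}$$

$$\Big(0,\ \sum_{i>k}x_0^i,\ (t_a-t)_{a=1}^k,\ (\mathbf 1^Tp^a-t)_{a=1}^k\Big). \tag{20}$$

The lengths of these blocks define the $n_i$. The numbers $n$, $R$, $\|L\|$ and $\|A\|$ are all $N^{O(1)}$. Put $\epsilon=N^{-\ell}$, where $\ell$ is a sufficiently large absolute integer.

(i) Suppose that $j_1,\dots,j_k$ form a clique. Set $x^a=(1,e_{j_a})$ for $a\le k$, and set the other blocks to zero. By (16)–(20), $-Ax\in K$ and $x^TAx=0$. So (a) holds.

(ii) Conversely, let $(0,x,w)$ be an $\epsilon$-solution with $\|x\|=1$. Put $\zeta=\epsilon\|A\|$ and $\xi=6k\zeta$. We may assume that $\xi\le1/2$. Each block $(c_0,\bar c)$ of $-Ax$ is within $\zeta$ of its cone, so $\|\bar c\|\le c_0+2\zeta$. In particular, each component of (20) has absolute value at most $2\zeta$. Hence

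$$1\le\sqrt2\sum_ix_0^i\le\sqrt2\,k(t+2\zeta),$$

which gives $t\ge1/(2k)$.

Complementarity holds blockwise, so $(x^a)^Tw^a=0$. By (17), $t_a^2-\|p^a\|^2\le\zeta(t_a+\|p^a\|)$. Thus $0\le t_a-\|p^a\|\le\zeta$.

Now replace $p$ by $p/t$. The preceding estimates and (18)–(20) give

$$\big|\|p^a\|-1\big|\le\xi,\qquad|\mathbf 1^Tp^a-1|\le\xi,\qquad\|Dp^a\|+\|D'p^a\|\le\|p^a\|+4\xi, \tag{21}$$

$$\|Lp\|^2\le R+(R+1)\xi. \tag{22}$$

Fix $a$, and put $u=p^a/\|p^a\|$, $\mu=u^TDu$ and $\chi=\|Du-\mu u\|$. By (21) and the triangle inequality in the plane,

$$1+8\xi\ge\|Du\|+\|D'u\|=\sqrt{\mu^2+\chi^2}+\sqrt{(1-\mu)^2+\chi^2}\ge\sqrt{1+4\chi^2}.$$

Hence $\chi^2\le12\xi$. Let $j_a$ minimize $|j/N-\mu|$. Every other index $l$ satisfies $|l/N-\mu|\ge1/(2N)$, so $\sum_{l\ne j_a}u_l^2\le48N^2\xi$. It follows that $\sum_{l\ne j_a}|p_l^a|\le11N^{3/2}\sqrt\xi$. The second inequality in (21) then gives

$$\|p^a-e_{j_a}\|_1\le23N^{3/2}\sqrt\xi .$$

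Put $p^*=(e_{j_1},\dots,e_{j_k})$. By the last estimate and (22),

$$\|Lp^*\|^2\le R+N^{O(1)}\sqrt\epsilon<R+4,$$

where the exponent $O(1)$ does not depend on $\ell$. By (16), the vertices $j_a$ are pairwise adjacent, and hence distinct. So (b) holds whenever the graph has no clique of size $k$.

Since $r=3k+2$ and $n/\epsilon=N^{O(1)}$, the theorem follows from the result of [7] quoted above. ■

**Remark 1** A list with properties (i) and (ii) of Theorem 5.1 separates (a) from (b) when $\Lambda=\{0\}$. It also does so when $\Lambda=\mathbb R$ and the tolerance is $\epsilon/3$. Indeed, since $M(\cdot)$ is $2$-Lipschitz, an $(\epsilon/3)$-solution with $|s(\lambda)|\le\epsilon/3$ yields an $\epsilon$-solution with $\lambda=0$.

## 7. Conclusions

We have shown that all the complementary eigenvalues of a SOCEiCP can be approximated, with relative backward error $\epsilon$, by an enumeration of size $(2/\epsilon)^{O(r)}$. The order $n$ enters only through a cubic factor for linear algebra. This replaces an asymptotic convergence guarantee by an explicit bound that holds for asymmetric, degenerate and ill-conditioned data.

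The results have three limitations. First, the upper bound is stated in exact real arithmetic and the lower bound for Turing machines; we have not analysed rounding errors. Second, the constants are large, and no claim is made about practical performance. When $1/\epsilon$ is much larger than any fixed power of $n$, the exact bound obtained from [14] is the better one. Third, Theorem 6.1 does not apply to finding one unspecified eigenpair. Whether that problem can be solved in time $f(r)(n/\epsilon)^{O(1)}$ is left open.

## References

[1] S. Adly and H. Rammal, *A new method for solving second-order cone eigenvalue complementarity problems*, Journal of Optimization Theory and Applications 165 (2015), pp. 563–585.

[2] N. Alon and J.H. Spencer, *The Probabilistic Method*, 4th edition, Wiley, 2016.

[3] A. Barvinok, *Feasibility testing for systems of real quadratic equations*, Discrete and Computational Geometry 10 (1993), pp. 1–13.

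[4] A. Barvinok, *Testing systems of real quadratic equations for approximate solutions*, arXiv:2006.09221 (2020).

[5] M. Bernasconi, M. Castiglioni, A. Celli, and G. Farina, *A unifying framework for quasi-polynomial optimization of fixed-degree polynomials*, arXiv:2607.25693 (2026).

[6] F.G.S.L. Brandão and A.W. Harrow, *Estimating operator norms using covering nets*, arXiv:1509.05065 (2015).

[7] J. Chen, X. Huang, I.A. Kanj, and G. Xia, *Strong computational lower bounds via parameterized complexity*, Journal of Computer and System Sciences 72 (2006), pp. 1346–1367.

[8] L. Cheng, X. Zhang, and G. Ni, *A semidefinite relaxation method for second-order cone tensor eigenvalue complementarity problems*, Journal of Global Optimization 79 (2021), pp. 715–732.

[9] L.M. Fernandes, M. Fukushima, J.J. Júdice, and H.D. Sherali, *The second-order cone eigenvalue complementarity problem*, Optimization Methods and Software 31 (2016), pp. 24–52.

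[10] L.M. Fernandes, J.J. Júdice, H.D. Sherali, and M. Fukushima, *On the computation of all eigenvalues for the eigenvalue complementarity problem*, Journal of Global Optimization 59 (2014), pp. 307–326.

[11] M. Frank and P. Wolfe, *An algorithm for quadratic programming*, Naval Research Logistics Quarterly 3 (1956), pp. 95–110.

[12] M. Fukushima, Z.-Q. Luo, and P. Tseng, *Smoothing functions for second-order-cone complementarity problems*, SIAM Journal on Optimization 12 (2002), pp. 436–460.

[13] W. Gay, F.G. Jeronimo, L. Liu, I. Leigh, P. Wu, and H. Xu, *PureSuperQMA(exp) = BellPureSymQMA(poly) = QMA via dimension-free bosonic argmax*, arXiv:2609.11854 (2026).

[14] D. Grigoriev and D.V. Pasechnik, *Polynomial-time computing over quadratic maps I: sampling in real algebraic sets*, Computational Complexity 14 (2005), pp. 20–52.

[15] A. Seeger and M. Torki, *On eigenvalues induced by a cone constraint*, Linear Algebra and its Applications 372 (2003), pp. 181–206.

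[16] A. Seidenberg, *A new decision method for elementary algebra*, Annals of Mathematics 60 (1954), pp. 365–374.

[17] Y. Shi and X. Wu, *Epsilon-net method for optimizations over separable states*, arXiv:1112.0808 (2011).

[18] L.-H. Zhang, C. Shen, W.H. Yang, and J.J. Júdice, *A Lanczos method for large-scale extreme Lorentz eigenvalue problems*, SIAM Journal on Matrix Analysis and Applications 39 (2018), pp. 611–631.
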